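\documentclass[fleqn,11pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{proof}{{\em Proof.}}{\hspace*{\fill}$\Box$\par\vspace{4mm}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}

\title{On the Sequential Multiknapsack problem\\ in two and three dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The multiple knapsack problem is solvable in polynomial time when the item sizes form a divisibility chain. This paper determines how far that fact extends to boxes packed without rotation. When items and knapsacks have power-of-two sides, deciding whether all items fit is polynomial in dimension two, maximizing the packed value is NP-hard in dimension two, and deciding whether all items fit is NP-complete in dimension three, even for a single cube. The last result holds for powers of any three bases that are equal or pairwise coprime. For such alphabets, it is therefore NP-complete to decide whether a three-channel prefix code with given codeword lengths exists. It is also NP-complete to recognize the moduli of exact covering systems when all moduli are composed of three fixed primes.
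\end{abstract}

\section{Introduction}\label{sec:intro}

An instance of the $d$-dimensional Sequential Multiple Knapsack Problem ($d$-SMKP) consists of $m$ knapsacks and a family of items with given values. Items and knapsacks are axis-parallel boxes in $\mathbb{R}^d$ with integer sides, written in binary. In each direction the sides of the items form a divisibility chain, as happens when they are powers of two. A \emph{packing} translates items into the knapsacks, without rotations or overlaps. The problem is to find a packing of maximum value. The Sequential Packing Problem ($d$-SPP) asks only whether all the items can be packed. A packing is a \emph{tiling} if it leaves no free space. It is \emph{aligned} if each coordinate of the lower corner of each item, measured from the lower corner of its knapsack, is a multiple of the corresponding side of the item.

The case $d=1$ is well understood. For one knapsack, Pochet and Weismantel \cite{PW} describe the polytope and Verhaegh and Aarts \cite{VA} give a polynomial algorithm. For several knapsacks, Detti gives a polynomial algorithm \cite{Detti09} and a polyhedral study \cite{Detti14}, both based on cutting each knapsack into parts along the chain of sizes. Coffman, Garey and Johnson \cite{CGJ} study divisible sizes in bin packing and several of its variants, including multidimensional ones. De Bruijn \cite{dB} characterizes the boxes that can be filled with copies of one harmonic brick.

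Aligned packings also occur in two other settings. In source coding they are the multichannel prefix codes \cite{YY,Yin22}, for which Kraft's inequality is necessary but not sufficient. Yin, Ng, Shing, Lai and Wang \cite{Yin19} ask for an efficient procedure that decides whether such a code exists with given codeword lengths, and they give one for two channels. In number theory and periodic scheduling they are the families of disjoint arithmetic progressions, with one dimension for each prime. Deciding whether such a family exists with given differences is NP-hard when the primes are not restricted \cite{BBNS,KS}; see also \cite{KM} on the related pinwheel problem.

In this paper, both problems are classified in every dimension for items and knapsacks with power-of-two sides. The first column of the following table is due to \cite{Detti09}.
\begin{center}
\begin{tabular}{l|ccc}
 & $d=1$ & $d=2$ & $d\ge 3$\\ \hline
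$d$-SPP & polynomial & polynomial & NP-hard\\
$d$-SMKP & polynomial & NP-hard & NP-hard
\end{tabular}
\end{center}
The main result, Theorem \ref{thm:main}, is that 3-SPP is NP-complete for a single knapsack whose volume equals the total volume of an explicit list of items. The sides in direction $i$ are powers of a fixed base $q_i$, where the three bases are equal or pairwise coprime. The same reduction covers aligned and arbitrary packings. Unless P${}={}$NP, it gives a negative answer to the question of \cite{Yin19} for three channels with such alphabets. For pairwise coprime alphabets it also shows that optimal three-channel prefix codes are NP-hard to compute. Finally, it shows that three fixed primes suffice to make exact covering systems hard, whereas two do not.

The positive result, Theorem \ref{thm:plane}, is an explicit necessary and sufficient condition for 2-SPP, which also shows that alignment costs nothing in the plane. It allows multiplicities in binary and arbitrary knapsack heights. It requires each knapsack width to be a multiple of all item widths not exceeding it. Without this requirement the problem is NP-hard for two item types and many knapsacks.

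Section \ref{sec:plane} treats 2-SPP. Section \ref{sec:transf} prepares the combinatorial problem from which the remaining reductions start, and Section \ref{sec:values} applies it to 2-SMKP. Section \ref{sec:struct} shows that the smallest items of a three-dimensional tiling must be arranged in a rigid way. Section \ref{sec:space} contains the main theorem and its consequences.

\section{A packing condition for 2-SPP}\label{sec:plane}

Throughout the paper, boxes are products of half-open intervals $[x,x+s)$. Since the sides are integers, rounding all coordinates down turns a packing into a packing with integer coordinates.

Let $w_1<\dots<w_k$ and $h_1<\dots<h_l$ be divisibility chains containing the item widths and heights. Write $\lfloor z\rfloor_j=h_j\lfloor z/h_j\rfloor$. The \emph{profile} of a family $S$ of rectangles with heights in the chain is the vector whose entry $P_j(S)$ is the sum of the heights that are at least $h_j$. The profiles are exactly the nonnegative nonincreasing vectors whose $j$-th entry is a multiple of $h_j$ for each $j$. The next proposition is the standard one-dimensional fact.

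\begin{proposition}\label{prop:line}
Let $S$ and $F$ be families of rectangles of one common width, with heights in the chain. If $P_j(S)\le P_j(F)$ for all $j$, then $S$ has an aligned packing into the rectangles of $F$.
\end{proposition}
\begin{proof}
Stack the members of $S$ in order of nonincreasing height. When a member of height $h_j$ is reached, the free heights in the rectangles of $F$ of height at least $h_j$ are multiples of $h_j$, and their sum is positive. So one of them has room, at an aligned position.
\end{proof}

Let the knapsacks have sizes $W_t\times H_t$, for $t=1,\dots,m$, and assume that
\begin{equation}\label{eq:width}
w_i \text{ divides } W_t \text{ whenever } w_i\le W_t .
\end{equation}
A knapsack has \emph{class} $i$ if $w_i$ is the largest width not exceeding $W_t$. Knapsacks narrower than $w_1$ are discarded. Let $(N_{ij})_j$ be the profile of the items of width $w_i$, and let
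\[
B_{ij}=\sum_{t \text{ of class } i}\frac{W_t}{w_i}\,\lfloor H_t\rfloor_j .
\]
For $i=k,\dots,1$ define
\begin{equation}\label{eq:rec}
C_{ij}=B_{ij}+\frac{w_{i+1}}{w_i}\,R_{i+1,j},\qquad
R_{ij}=\Big\lfloor \min_{j'\le j}\,(C_{ij'}-N_{ij'})\Big\rfloor_j ,
\end{equation}
where the second term of $C_{ij}$ is omitted for $i=k$.

\begin{lemma}\label{lem:sample}
Let $S$ be any family of rectangles of width $w_i$ with heights in the chain. If $S$ can be packed together with all the items wider than $w_i$, then $P_j(S)\le C_{ij}$ for all $j$.
\end{lemma}
\begin{proof}
The proof is by downward induction on $i$. In each knapsack draw the vertical lines $x\in w_i\Z$. Every member of $S$ meets exactly one line. The members of height at least $h_j$ on a given line of knapsack $t$ have total height at most $\lfloor H_t\rfloor_j$. Hence the knapsacks of class $i$ contribute at most $B_{ij}$ to $P_j(S)$. This settles the case $i=k$.

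Let $i<k$ and consider the knapsacks of class greater than $i$. They contain all the wider items, and their widths are multiples of $w_{i+1}$. For $0\le c<w_{i+1}/w_i$, let $S_c$ consist of the members of $S$ in these knapsacks that meet a line $x=cw_i+zw_{i+1}$ with $z\in\Z$.

Fix $c$, keep only these lines, and stretch the line with index $z$ to the column $zw_{i+1}\le x<(z+1)w_{i+1}$. Disjoint rectangles remain disjoint. The items of width at least $w_{i+1}$ keep their sizes, and the members of $S_c$ acquire width $w_{i+1}$. By induction, for $j'\le j$,
\[
P_j(S_c)\le P_{j'}(S_c)\le C_{i+1,j'}-N_{i+1,j'} .
\]
Since $h_j$ divides $P_j(S_c)$, it follows that $P_j(S_c)\le R_{i+1,j}$. Summing over $c$ completes the proof.
\end{proof}

\begin{theorem}\label{thm:plane}
Under assumption \eqref{eq:width}, the following are equivalent:
$(i)$ all items can be packed;
$(ii)$ $N_{ij}\le C_{ij}$ for all $i$ and $j$;
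$(iii)$ all items have an aligned packing.
In particular, these instances of 2-SPP are decided in polynomial time, even with item multiplicities given in binary.
\end{theorem}
\begin{proof}
Lemma \ref{lem:sample} shows that $(i)$ implies $(ii)$, and $(iii)$ trivially implies $(i)$.

Assume $(ii)$. The items are placed by decreasing width. Before those of width $w_i$ are placed, there will be disjoint empty aligned rectangles of width $w_i$, called slots, with profile $(C_{ij})_j$.

Cut each knapsack of class $i$ into columns of width $w_i$. Cut each column greedily into slots with heights in the chain, tallest first, as in \cite{Detti09,Detti14}. These slots have profile $(B_{ij})_j$. If $i<k$, the previous step has left slots of width $w_{i+1}$ with profile $(R_{i+1,j})_j$. Cutting them into slots of width $w_i$ gives the total profile $(C_{ij})_j$.

By $(ii)$ and \eqref{eq:rec}, $(R_{ij})_j$ is the profile of a family of dummy rectangles of width $w_i$, and $N_{ij}+R_{ij}\le C_{ij}$. Proposition \ref{prop:line} packs the items of width $w_i$ and the dummies into the slots. The dummies are the slots left for the next step.
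\end{proof}

For a single knapsack of the kind arising from two-channel codes, a polynomial test for $(iii)$ is due to \cite{Yin19}.

\medskip
\noindent{\bf Example.} Take one $4\times4$ knapsack, one item $4\times1$, three items $2\times1$ and three items $1\times2$. The areas agree, and both chains are $1,2,4$. Formula \eqref{eq:rec} gives $C_3=(4,4,4)$, $R_3=(3,2,0)$, $C_2=(6,4,0)$, $R_2=(3,2,0)$ and $C_1=(6,4,0)$. Since $N_1=(6,6,0)$, no packing exists. If one item $1\times2$ is replaced by two unit squares, then $N_1=(6,4,0)$ and a packing exists.

\subsection{Knapsacks of arbitrary width}

In one dimension the capacities can be arbitrary. In the plane, assumption \eqref{eq:width} cannot be dropped, because of the classical pinwheel arrangement of bars (see \cite{Barnes}).

\begin{theorem}\label{thm:bars}
With arbitrarily many knapsacks of arbitrary sizes, and multiplicities in binary, 2-SPP is NP-hard for the two item types $n\times1$ and $1\times n$, where $n$ is a power of two given in the input.
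\end{theorem}
\begin{proof}
Consider an $(n+r)\times(n+s)$ knapsack with $r,s\ge1$ and $r+s=n$. For $0\le\alpha,\beta<n$, let $f(\beta)$ count the horizontal bars in rows congruent to $\beta$ modulo $n$. Let $g(\alpha)$ count the vertical bars in columns congruent to $\alpha$. Each of these bars covers one cell congruent to $(\alpha,\beta)$.

Let $f_1,f_0$ be the maxima of $f$ over $\beta<s$ and over $\beta\ge s$. Let $g_1,g_0$ be the maxima of $g$ over $\alpha<r$ and over $\alpha\ge r$. Counting cells gives
\[
f_0+g_0\le1,\qquad f_1+g_0\le2,\qquad f_0+g_1\le2 .
\]
So the knapsack holds at most $s(f_1+g_0)+r(f_0+g_1)\le2n$ bars. If it holds $2n$, then $s(2-g_0)+rf_0\in\{s,\,2s,\,s+n\}$ of them are horizontal. The value $s$ is attained by $n+r$ vertical bars with $s$ horizontal bars above them. The value $2s$ is attained by a pinwheel of two $n\times s$ blocks and two $r\times n$ blocks.

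Take a Subset Sum instance $s_1,\dots,s_m$ with target $\tau\le\sum_t s_t$, and choose a power of two $n>\sum_ts_t$. Use the knapsacks $(2n-s_t)\times(n+s_t)$ and $2nm$ bars, of which $\tau+\sum_ts_t$ are horizontal. Since $\tau<n$, the bars fit if and only if some of the $s_t$ sum to $\tau$.
\end{proof}

\section{A problem transformation}\label{sec:transf}

An instance of Planar Three-Dimensional Matching (P3DM) consists of disjoint sets $X,Y,Z$ of equal size $\nu$ and a set of triples $T\subseteq X\times Y\times Z$. The incidence graph of elements and triples is planar, and every element $e$ has degree $\deg e\in\{2,3\}$. A \emph{matching} is a set of triples covering every element exactly once. Deciding whether a matching exists is NP-complete \cite{DF}.

\begin{lemma}\label{lem:draw}
One can compute in polynomial time an induced subgraph $\Gamma$ of a square grid $\{1,\dots,M\}^2$, with $M$ polynomially bounded, that is a subdivision of the incidence graph and has the following properties.

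$(a)$ At each triple, the paths to its elements in $Y$ and $Z$ leave to the east and to the north, in some order. Each element of $X$ of degree three has edges to the east and north. Each element of $Y\cup Z$ of degree three has edges to the west and south.

$(b)$ Points with two odd coordinates occur only in the interior of paths from triples to elements of $X$. Each such path contains such a point having an edge to the west or south.
\end{lemma}
\begin{proof}
See the Appendix.
\end{proof}

\subsection{Suppliers and customers}

Let $e_1,e_2,e_3$ be the unit vectors of $\Z^3$, and call the sum of the coordinates of a vector its \emph{level}. Put
\[
s(i,j)=(i,\,j,\,2M-i-j),\qquad c(i,j)=s(i,j)+e_3 .
\]
Then $s(i,j)+e_1=c(i+1,j)$ and $s(i,j)+e_2=c(i,j+1)$.

Define a graph $\mathcal H$ as follows. For each edge of $\Gamma$ going east or north from $p$ to $p'$, take the nodes $s(p)$ and $c(p')$ and join them. Also join $s(p)$ and $c(p)$ whenever both have been taken. The nodes $s(p)$, of level $2M$, are \emph{suppliers}. The nodes $c(p)$, of level $2M+1$, are \emph{customers}. Since $\Gamma$ is induced, a supplier $v$ and a customer $u$ are adjacent if and only if $u=v+e_i$ for some $i$.

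The graph $\mathcal H$ is again a subdivision of the incidence graph. By Lemma \ref{lem:draw}$(a)$, the triples are suppliers, which will be called \emph{forks}. An element of degree three is a supplier if it lies in $X$, and a customer otherwise. Deleting the forks leaves one tree for each element. Each fork has one neighbour in the tree of each of its three elements.

\begin{definition}
A plan lets suppliers serve adjacent customers, subject to two rules. A supplier that is not a fork serves at most one customer. A fork that serves its $X$-neighbour serves no other customer. The plan is exact if every customer is served exactly once, every fork serves its $X$-neighbour or both of its other neighbours, and every other supplier serves one customer.
\end{definition}

\begin{lemma}\label{lem:plan}
Let $\delta_e=\deg e-1$ for $e\in X$, and $\delta_e=1$ for $e\in Y\cup Z$.

$(a)$ In the tree of $e$, the customers outnumber the suppliers by $\delta_e$.

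$(b)$ If a matching exists, then an exact plan exists.

$(c)$ If some plan serves every customer, then a matching exists.
\end{lemma}
\begin{proof}
$(a)$ Every supplier in a tree has degree two in that tree, except an element of $X$ of degree three. Counting the edges of the tree at their supplier ends gives the claim.

$(b)$ Let the forks in the matching serve their $Y$- and $Z$-neighbours, and let the other forks serve their $X$-neighbours. If $\delta_e=1$, exactly one customer in the tree of $e$ is now served. Root the tree there and let each supplier serve its child. If $\delta_e=2$, the tree has three legs, and the ends of two of them are served. On those legs each supplier serves towards the centre. The centre and the suppliers of the third leg serve towards the end of that leg.

$(c)$ Call a triple chosen if its fork does not serve its $X$-neighbour. By $(a)$, at least $\delta_e$ forks serve into the tree of $e$. So each element of $X$ lies in at most one chosen triple, and each element of $Y\cup Z$ lies in at least one. As $|X|=|Y|=|Z|$, the chosen triples form a matching.
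\end{proof}

\section{Computing the optimal value of 2-SMKP}\label{sec:values}

\begin{theorem}\label{thm:values}
With the number of knapsacks part of the input, 2-SMKP is NP-hard even if all sides of items and knapsacks are powers of two and the items are listed one by one.
\end{theorem}
\begin{proof}
Regard the grid edges as arcs pointing east and north. Let the point $(i,j)$ stand for the rectangle $8^{M-i}\times8^{M-j}$. An arc then corresponds to cutting a rectangle into eight equal strips. For each point $p$ of $\Gamma$, create the following objects of the size of $p$:
\begin{itemize}
\item one knapsack, if no arc of $\Gamma$ enters $p$;
\item eight \emph{mandatory} items, if no arc of $\Gamma$ leaves $p$;
\item six optional items, if $p$ is a triple;
\item seven optional items in every other case.
\end{itemize}
Points of the first two kinds have degree two. Let $\mu$ be the number of mandatory items and $A$ the total area of the knapsacks. The value of an item is $\mu+1$ times its area, plus one if it is mandatory. The value $(\mu+1)A+\mu$ is reached exactly by the tilings that use all mandatory items. It remains to show that such a tiling exists if and only if a matching exists.

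Suppose such a tiling exists. By Theorem \ref{thm:plane} it may be taken aligned. In an aligned tiling of a rectangle by several items, an item of full width would overlap an item of full height. Hence one of the two cuts into eight strips crosses no item, and the tiling arises by repeated cuts.

Let $y_a$ be the number of cuts corresponding to the grid arc $a$. Let $y^-(p)$ and $y^+(p)$ be the sums of $y$ over the arcs entering and leaving $p$. If $\kappa(p)$ knapsacks and $n(p)\le8$ packed items have the size of $p$, then
\begin{equation}\label{eq:cuts}
\kappa(p)+8\,y^-(p)=n(p)+y^+(p).
\end{equation}
At the head of an arc with maximum $y_a$, this gives $8y_a\le8+2y_a$. So $y$ is a 0/1 vector. Then \eqref{eq:cuts} gives $y^-(p)\le1$ everywhere, $y^-(p)=0$ at points without items, and $y^+(p)=0$ outside $\Gamma$. Since $\Gamma$ is induced, $y$ is supported on its arcs.

Orient an edge $a$ of $\Gamma$ forwards if $y_a=1$ and backwards otherwise. Equation \eqref{eq:cuts} has the following consequences.
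\begin{itemize}
\item At a point of degree two, one edge is oriented in and one out. Indeed, $y^+=1$ at a knapsack, $y^-=1$ at mandatory items, and $y^-=y^+$ otherwise.
\item At a triple, $(y^-,y^+)$ is $(1,2)$ or $(0,0)$. Call the triple chosen in the first case. Its $X$-path is then oriented towards it and its other two paths away from it. In the second case all three orientations are reversed.
\item At an element of $Y\cup Z$ of degree three, $y^-=y^+$, so exactly one edge is oriented in.
\item At an element of $X$ of degree three, $y^+\ge y^-$, so at least one edge is oriented out.
\end{itemize}
Thus each element of $Y\cup Z$ lies in exactly one chosen triple, and each element of $X$ in at least one. The chosen triples form a matching.

Conversely, given a matching, orient the paths as just described and let $y$ be the corresponding 0/1 vector. Then $y^+=1$ at knapsacks, $y^-=1$ at mandatory items, $y^+=2y^-$ at triples, and $y^+=y^-\le1$ elsewhere. So \eqref{eq:cuts} holds with admissible numbers $n(p)$. Performing the cuts in order of increasing $i+j$ gives the required tiling.
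\end{proof}

\section{Structure of the tilings in three dimensions}\label{sec:struct}

For $i=1,2,3$, fix a divisibility chain $1=a_i(0)<a_i(1)<\cdots$ whose consecutive ratios are at least three. A box has \emph{shape} $u\in\Z_{\ge0}^3$ if its sides are $a_1(u_1),a_2(u_2),a_3(u_3)$. All boxes below are of this form, and shapes are ordered componentwise. Put
\[
r_i(u)=\frac{a_i(u_i+1)}{a_i(u_i)},\qquad \rho(u)=\min_i r_i(u),\qquad
\Lambda_u=\prod_{i=1}^3 a_i(u_i)\Z ,
\]
and ${\bf 1}=(1,1,1)$. The number of items of shape $u$ is denoted by $n_u$.

A row of $r_i(u)$ boxes of shape $u$ in direction $i$ can be \emph{glued} into one box of shape $u+e_i$. A tiling obtained by repeated gluing is called \emph{hierarchical}, and it is aligned. In three dimensions even aligned tilings need not be hierarchical. The aim of this section is to show that, in an arbitrary tiling, a small number of minimal items still behave as if they had been glued.

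Let $G=\Z/r_1\times\Z/r_2\times\Z/r_3$ with $\rho=\min_ir_i\ge3$. A \emph{line} of $G$ is obtained by fixing two coordinates. For $g,g'\in G$ and $I\subseteq\{1,2,3\}$, let $g^I$ be $g$ with the coordinates in $I$ replaced by those of $g'$.

\begin{definition}
A function $\varphi$ on $G$ is balanced if
\begin{equation}\label{eq:bal}
\sum_{I\subseteq\{1,2,3\}}(-1)^{|I|}\varphi(g^I)=0\qquad\text{for all } g,g'\in G .
\end{equation}
\end{definition}

Balanced functions form a vector space, which contains every function that is independent of some coordinate. By telescoping, it suffices to check \eqref{eq:bal} for $g'=g-{\bf 1}$. The next lemma is an elementary analogue of known facts on vanishing sums of roots of unity with few terms \cite{LL}.

\begin{lemma}\label{lem:array}
Let $\varphi:G\to\Z_{\ge0}$ be balanced, and let $|\varphi|=\sum_g\varphi(g)$.

$(a)$ If $\varphi\ne0$, then $|\varphi|\ge\rho$.

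$(b)$ If $3|\varphi|<\rho^2$ or $|\varphi|\le\max_ir_i$, then $\varphi$ is a sum of indicator functions of lines.
\end{lemma}
\begin{proof}
$(a)$ If $|\varphi|<\rho$, choose each $g'_i$ different from the $i$-th coordinate of every point of the support. Then \eqref{eq:bal} reads $\varphi(g)=0$ for all $g$.

$(b)$ Suppose $3|\varphi|<\rho^2$. The lines meeting the support contain at most $|\varphi|(r_1+r_2+r_3)<|G|$ points. So $\varphi$ vanishes on the three lines through some point $g'$, and \eqref{eq:bal} reads $\varphi(g)=\sum_i\varphi(g^{\{i\}})$. The $i$-th term is a nonnegative integer function independent of $g_i$, and hence a sum of lines.

Suppose instead that $|\varphi|\le r_3$, say. Consider the $r_3$ layers obtained by fixing $g_3$. By \eqref{eq:bal}, the difference of two layers has the form $\alpha(g_1)+\beta(g_2)$.

If some layer is zero, then every layer has this form. After normalizing $\min\alpha=0$, both $\alpha$ and $\beta$ are nonnegative and integral, so every layer is a sum of lines. Otherwise every layer consists of a single entry equal to one. Since $\rho\ge3$, the difference of two layers then vanishes on a whole row and a whole column, and hence everywhere. In this case $\varphi$ is a single line.
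\end{proof}

\begin{definition}
In a tiling, an $i$-rod of shape $v$ is a set of $r_i(v)$ items of shape $v$ whose lower corners are congruent modulo $\Lambda_{v+{\bf 1}}$ to the points $x+t\,a_i(v_i)e_i$, $0\le t<r_i(v)$, for some $x$.
\end{definition}

The items of a rod may lie far apart. The next proof uses the corner-counting argument known from tilings of rectangles \cite{Wagon}.

\begin{lemma}\label{lem:rods}
Consider a tiling of a knapsack of shape at least $v+{\bf 1}$ in which no item has a shape smaller than $v$. If $3n_v<\rho(v)^2$ or $n_v\le\max_ir_i(v)$, then the items of shape $v$ can be partitioned into rods.
\end{lemma}
\begin{proof}
The indicator function of a box is the alternating sum of the indicator functions of the positive orthants at its eight corners. Indicator functions of distinct orthants are linearly independent. Hence the signed corners of the items add up to the signed corners of the knapsack.

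Reduce this identity modulo $\Lambda_{v+{\bf 1}}$. The knapsack, and every item of shape other than $v$, has some side $i$ divisible by $a_i(v_i+1)$, so its corners cancel in pairs. Let $\psi(x)$ count the items of shape $v$ whose lower corner is congruent to $x$. What remains of the identity is
\[
\sum_{I\subseteq\{1,2,3\}}(-1)^{|I|}\,\psi\Big(x-\sum_{i\in I}a_i(v_i)e_i\Big)=0\qquad\text{for all }x .
\]
So the restriction of $\psi$ to any coset of $\Lambda_v$ is a balanced function on $\Lambda_v/\Lambda_{v+{\bf 1}}\cong\prod_i\Z/r_i(v)$, with sum at most $n_v$. By Lemma \ref{lem:array}$(b)$ it is a sum of lines, and each line gives a rod.
\end{proof}

\begin{lemma}\label{lem:demand}
Consider a tiling of a knapsack of shape at least $u+{\bf 1}$ with $n_u\ge1$. Suppose that every item of shape smaller than $u$ has one of the shapes $u-e_i$. Suppose that, for each $i$, the items of shape $u-e_i$, if any, are partitioned into fewer than $r_i(u-e_i)$ rods. Let $t_i$ be the number of $i$-rods among them. Then
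\[
n_u+t_1+t_2+t_3\ge\rho(u).
\]
\end{lemma}
\begin{proof}
Let $\xi\in\mathbb{R}^3$ and $G=\Lambda_u/\Lambda_{u+{\bf 1}}$. For a box $A$ and a class $g\in G$, let $\varphi_A(g)$ be the number of points of $\xi+g$ in $A$. If side $i$ of $A$ is divisible by $a_i(u_i+1)$, then $\varphi_A$ does not depend on $g_i$. So $\varphi_A$ is balanced for the knapsack, and for every item whose shape is not at most $u$. By subtraction, the sum $\varphi$ of the functions $\varphi_A$ over the items of shape at most $u$ is balanced.

The number $|\varphi|$ counts the points of $\xi+\Lambda_u$ in these items. An item of shape $u$ contains exactly one such point. An item of shape $u-e_i$ projects onto an arc of the circle $\mathbb{R}/a_i(u_i)\Z$ that covers a fraction $1/r_i(u-e_i)$ of it. The item contains one point if $\xi_i$ lies in this arc, and none otherwise.

The arcs of an $i$-rod partition the circle, so each $i$-rod contributes exactly one point. The items of any other rod of shape $u-e_i$ all have the same arc. There are fewer than $r_i(u-e_i)$ such rods, so $\xi_i$ can be chosen outside all their arcs. Make this choice for each $i$. Then $|\varphi|=n_u+t_1+t_2+t_3\ge1$, and Lemma \ref{lem:array}$(a)$ applies.
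\end{proof}

\section{Complexity of 3-SPP}\label{sec:space}

Fix bases $q_1,q_2,q_3\ge2$. Two constructions are given, both starting from the graph $\mathcal H$. In each of them the chain $a_i$ consists of powers of $q_i$, and its ratios are bounded by a constant.

Let $K=4M+4$, and call a box of shape $K{\bf 1}$ a \emph{block}. Each construction produces, in polynomial time, a list of items of shapes at most $K{\bf 1}$ whose total volume is that of an integer number $b$ of blocks. The instance is then completed as follows. The knapsack has shape $K'{\bf 1}$, where $K'\ge K$ is the least even integer for which it holds at least $b$ blocks. Blocks are added to the list until the volumes agree, which takes $O(b)$ further items.

Every packing of all the items is then a tiling. If the original list can be glued into blocks, then the knapsack has a hierarchical tiling.

\subsection{Equal bases}

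Let $q_1=q_2=q_3=q$ and $Q=q^6$. Set $a_3(t)=Q^t$. Set $a_1(t)=a_2(t)=Q^t$ for even $t$, and $a_1(t)=a_2(t)=qQ^t$ for odd $t$. All ratios lie in $\{q^5,q^6,q^7\}$, and the knapsack is a cube.

The nodes of $\mathcal H$ are used as shapes. For a node $s(i,j)$ or $c(i,j)$, let $\gamma$ be $1$, $q$ or $q^2$ according as none, one or both of $i,j$ are odd. Measure volumes in units of $Q^{2M+1}$. A customer shape then has volume $\gamma$, and a supplier shape has volume $\gamma/Q$.

Give each node a \emph{load} $\lambda$. The load is $q^2$ at the forks and in the trees of $X$, it is $q$ in the trees of $Y$, and it is $q^2-q$ in the trees of $Z$. Letting one large load compete with two small ones follows Lenstra, Shmoys and Tardos \cite{LST}. By Lemma \ref{lem:draw}$(b)$, $\gamma$ divides $\lambda$ at every node. By Lemma \ref{lem:plan}$(a)$, the suppliers and the customers have the same total load, because
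\begin{equation}\label{eq:load}
|T|\,q^2=(|T|-\nu)\,q^2+\nu q+\nu(q^2-q).
\end{equation}

The list contains the following items.
\begin{enumerate}
\item For each supplier $v$, there are $Q\lambda(v)/\gamma(v)$ items of shape $v$. Their total volume is $\lambda(v)$.
\item For each customer $u$, there are $\rho(u)-\lambda(u)/\gamma(u)\ge1$ items of shape $u$.
\item For each customer $u$, fix $i$ with $r_i(u)=\rho(u)$, and fix a path of unit steps increasing from $u+e_i$ to $K{\bf 1}$. For each step from $w$ to $w+e_j$, there are $r_j(w)-1$ items of shape $w$.
\end{enumerate}
The items of the third kind complete one box of shape $u+e_i$ to a block, and their levels are at least $2M+2$. By \eqref{eq:load}, the total volume is one block per customer.

\begin{lemma}\label{lem:equal}
If a matching exists, the knapsack has a hierarchical tiling. If all the items can be packed, a matching exists.
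\end{lemma}
\begin{proof}
Given a matching, take an exact plan. The load of each supplier equals the total load of the customers it serves. So its items can be glued, with none left over, into $\lambda(u)/\gamma(u)$ boxes of shape $u$ for each such customer $u$. Every customer $u$ now has $\rho(u)$ boxes. These are glued into one box, which the items of the third kind complete to a block.

Conversely, take any tiling. Each supplier $v$ is a minimal item shape, and $3n_v\le3q^8<q^{10}\le\rho(v)^2$. By Lemma \ref{lem:rods} its items split into rods, and there are at most $q^8/q^5<q^5$ of them. An $i$-rod has the volume of the shape $v+e_i$.

If $u=v+e_i$ is a customer, define the flow from $v$ to $u$ as the total volume of the $i$-rods of shape $v$. It is a multiple of $\gamma(u)$. Each supplier sends at most its load. By Lemma \ref{lem:demand}, each customer $u$ receives at least $\lambda(u)/\gamma(u)$ rods, and hence at least its load. By \eqref{eq:load}, equality holds at every node.

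By Lemma \ref{lem:draw}$(b)$, the path from a fork to its element of $X$ contains a customer of degree two with $\gamma=\lambda=q^2$. The flows on its two edges lie in $\{0,q^2\}$. This property propagates along the path, whose inner nodes have degree two and load $q^2$. So each fork sends either everything or nothing to its $X$-neighbour. Call it chosen in the second case.

The tree of $e\in X$ receives $(\deg e-1)q^2$ from the forks, so $e$ lies in exactly one chosen triple. The tree of $e\in Y\cup Z$ receives a positive amount from the forks, which can only come from a chosen one. Hence the $\nu$ chosen triples cover all the elements.
\end{proof}

\subsection{Pairwise coprime bases}

With coprime bases, distinct shapes have distinct volumes, and a fixed load cannot be carried along a path as above. On the other hand, surplus boxes are easy to absorb, by the following elementary fact:
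\begin{equation}\label{eq:frob}
\text{if } \gcd(r,r')=1, \text{ every integer } n\ge rr' \text{ lies in } r\Z_{\ge0}+r'\Z_{\ge0}.
\end{equation}

In this subsection $\{i,j,k\}=\{1,2,3\}$. Let $S_i=q_i^2$. Using \eqref{eq:frob}, choose successively powers $L_i$ of $q_i$, with $\max_iS_i<L_1<L_2<L_3$, and positive integers $\alpha_{ij}$, such that
\begin{equation}\label{eq:alpha}
L_i=\alpha_{ij}S_j+\alpha_{ik}S_k\ \text{ for each } i,\qquad
\alpha_{ji}\ge L_iS_k\ \text{ whenever } i<j .
\end{equation}
Since $\alpha_{ij}S_j\equiv L_i\not\equiv0\pmod{S_k}$, for $i<j$ there is an integer $\beta_{ij}$ with
\[
1\le\beta_{ij}<S_k,\qquad \alpha_{ij}+\beta_{ij}\equiv0\pmod{S_k}.
\]
All these numbers depend only on the bases. Let the ratio $a_i(t+1)/a_i(t)$ be $S_i$ for even $t$ and $L_i$ for odd $t$.

The \emph{core} of the list consists of the following items.
\begin{enumerate}
\item For each edge of $\mathcal H$, from $v$ to $v+e_i$, there are $L_i$ items of shape $2v+e_i$. This shape is \emph{port} $i$ of $v$. Its ratios in directions $i,j,k$ are $L_i,S_j,S_k$.
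\item For each supplier $v$ and each pair $i<j$ of its ports whose customers no plan allows it to serve together, there are $\beta_{ij}$ items of shape $2v+e_i+e_j$. This shape is a \emph{guard}. Its ratios are $L_i,L_j,S_k$.
\item For each customer $u$, there are $\min_iS_i-1$ items of shape $2u$. The ratios of this shape are $S_1,S_2,S_3$.
\end{enumerate}
Ports have level $4M+1$, and the other core shapes have level $4M+2$.

Call a shape \emph{free} if it is not smaller than or equal to any core shape. A shape larger than a free shape is free. Add $L_3^2$ items of each free shape in $\{0,\dots,K\}^3$, and let $V$ be the total volume so far.

Put $D_i=a_i(K)$ and $D=D_1D_2D_3$. An \emph{$i$-slab} is a box of shape $w\le K{\bf 1}$ with $w_j=w_k=K$; all such shapes are free. By the Chinese remainder theorem, there are integers $0\le\tau_i<D_i$ with
\[
V+\sum_i\tau_i\,D/D_i\equiv0\pmod D .
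\]
For each $i$, add $i$-slabs of total thickness $\tau_i$, using the expansion of $\tau_i$ along the chain $a_i$. This takes $O(K)$ items. The total volume is now a multiple of the volume $D$ of a block.

\begin{lemma}\label{lem:coprime}
If a matching exists, the knapsack has a hierarchical tiling. If all the items can be packed, a matching exists.
\end{lemma}
\begin{proof}
Given a matching, take an exact plan. Call port $i$ of $v$ open if $v$ serves $u=v+e_i$, and closed otherwise. Glue the items of an open port into one box of shape $2u$. By \eqref{eq:alpha}, the items of a closed port $i$ can be glued into $\alpha_{ij}$ boxes of shape $2v+e_i+e_j$ and $\alpha_{ik}$ boxes of shape $2v+e_i+e_k$.

Each customer $u$ now has $\min_iS_i$ boxes of shape $2u$, and they are glued into one. At a guard with $i<j$, at least one of the two ports is closed. If only port $i$ is closed, the guard has $\alpha_{ij}+\beta_{ij}$ boxes, which can all be glued in direction $k$. If port $j$ is closed, the guard has at least $L_iS_k$ boxes. By \eqref{eq:frob}, they can all be glued in directions $i$ and $k$. After this, all boxes have free shapes.

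Process the free shapes at most $K{\bf 1}$ by increasing level. A shape that is not a slab has at least $L_3^2$ boxes and two coordinates smaller than $K$. The ratios in these two directions are coprime, so by \eqref{eq:frob} all its boxes can be glued into larger free shapes. In the end only slabs remain.

Let $\theta_i$ be the total thickness of the $i$-slabs that are not blocks. Then $D$ divides $\sum_i\theta_iD/D_i$, so $D_i$ divides $\theta_i$ for each $i$. Hence the number of thinnest $i$-slabs is a multiple of the next ratio, and they can all be glued. Repeating this step leaves only blocks.

Conversely, take any tiling. No item outside the core has a shape smaller than or equal to a core shape. So each port $i$ is a minimal item shape, and its number of items $L_i$ equals its largest ratio. By Lemma \ref{lem:rods} its items split into rods, and there are fewer than $L_i$ of them. Call the port open if one of these is an $i$-rod. That rod is then its only rod.

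Let $u$ be a customer. The items smaller than $2u$ belong to the ports $2u-e_i$, and $n_{2u}=\rho(2u)-1$. By Lemma \ref{lem:demand}, at least one of these ports is open.

Now consider a guard $2v+e_i+e_j$. The items of smaller shape belong to ports $i$ and $j$ of $v$, because $2v+e_i+e_j-e_k$ has three odd coordinates and is not a port. Suppose both ports are open. Each consists of one rod, whose direction is not the one leading from that port to the guard. Lemma \ref{lem:demand} then applies with $t_1=t_2=t_3=0$ and gives $\beta_{ij}\ge S_k$, a contradiction.

The open ports therefore define a plan that serves every customer. By Lemma \ref{lem:plan}$(c)$, a matching exists.
\end{proof}

The main theorem can now be proved.

\begin{theorem}\label{thm:main}
Fix integers $q_1,q_2,q_3\ge2$ that are all equal or pairwise coprime. Consider one knapsack and an explicit list of items of the same total volume, where all sides in direction $i$ are powers of $q_i$. Deciding whether all the items can be packed is NP-complete. The same holds if the packing is required to be aligned. When the bases are equal, the knapsack may be required to be a cube.
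\end{theorem}
\begin{proof}
Integer coordinates of the items form a certificate. The two constructions take polynomial time, and their sides have $O(M)$ bits. By Lemmas \ref{lem:equal} and \ref{lem:coprime}, a positive instance of P3DM yields a hierarchical, and hence aligned, tiling. A negative instance yields items that cannot be packed in any way.
\end{proof}

Giving all items full extent in the additional directions extends the theorem to every $d\ge3$. This completes the table of Section \ref{sec:intro}.

\subsection{Prefix codes and exact covering systems}

A codeword for three channels is a triple of words, the $i$-th over an alphabet of size $q_i$. A family of codewords is a \emph{prefix code} if, for any two of them, there is a channel in which neither word is a prefix of the other. If the codewords have lengths $(\ell_{j1},\ell_{j2},\ell_{j3})$ and probabilities $p_j$, the expected length of the code is $\sum_jp_j\sum_i\ell_{ji}\log q_i$. An \emph{exact covering system} is a partition of $\Z$ into finitely many residue classes.

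\begin{corollary}\label{cor:codes}
Fix integers $q_1,q_2,q_3\ge2$.

$(a)$ If they are all equal or pairwise coprime, it is NP-complete to decide whether a three-channel prefix code with a given list of codeword lengths, written in unary, exists. This holds even when $\sum_j\prod_iq_i^{-\ell_{ji}}=1$.

$(b)$ If they are pairwise coprime, it is NP-hard to compute a three-channel prefix code of minimum expected length for given rational probabilities.

$(c)$ If they are pairwise coprime, it is NP-complete to decide whether a list of integers of the form $q_1^{\ell_1}q_2^{\ell_2}q_3^{\ell_3}$, written in binary, is the list of moduli of an exact covering system.
\end{corollary}
\begin{proof}
$(a)$ Scale the knapsack to the unit cube. A word of length $\ell$ in channel $i$ names an aligned interval of length $q_i^{-\ell}$. Two such intervals are disjoint exactly when neither word is a prefix of the other. So prefix codes are aligned packings, as observed in \cite{Yin19}, and Theorem \ref{thm:main} applies.

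$(b)$ Take lengths as in $(a)$ and put $p_j=\prod_iq_i^{-\ell_{ji}}$. The boxes of any prefix code have volumes $p'_j$ with $\sum_jp'_j\le1$, and its expected length is $-\sum_jp_j\log p'_j$. By Gibbs' inequality this is at least the entropy of $p$, with equality exactly when $p'=p$. With coprime bases, the volume of a codeword determines its three lengths. Hence a code with the prescribed lengths exists if and only if an optimal code has those lengths.

$(c)$ A residue class modulo $\prod_iq_i^{\ell_i}$ is specified by its $\ell_i$ lowest digits in base $q_i$, for $i=1,2,3$. Read these digits starting from the least significant one. By the Chinese remainder theorem, two classes are disjoint exactly when, for some $i$, neither digit string is a prefix of the other. Disjoint classes cover $\Z$ exactly when the reciprocals of their moduli sum to one. So $(c)$ is a restatement of $(a)$.
\end{proof}

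With two bases, the decision problems in $(a)$ and $(c)$ are polynomial, by \cite{Yin19} or Theorem \ref{thm:plane}. With three bases as above, no Kraft-type conditions whose violation can be certified in polynomial time characterize the feasible lists, unless NP${}={}$coNP.

Three cases are not settled here: 2-SPP for a single knapsack of arbitrary width and height, 2-SMKP for a single knapsack, and 3-SPP for general triples of bases that are neither equal nor pairwise coprime.

\section{Appendix}

\subsection{Proof of Lemma \ref{lem:draw}}

Every planar graph of maximum degree at most four can be drawn in polynomial time in a grid of polynomial size, with its edges as internally disjoint grid paths \cite{Valiant,TT}. Take such a drawing of the incidence graph and scale it by $30$. Each vertex is then surrounded by eleven concentric square rings, which meet only its own edges.

At a vertex of degree three, one direction is unused. The edge arriving from the direction just before it in clockwise order can be led along a quarter of a ring, so that it continues inwards from the unused direction. This move shifts the unused direction by one of its four positions. It also shifts the edge that follows the unused direction by one of its three possibilities. Since $3$ and $4$ are coprime, at most eleven moves on successive rings reach any of the twelve assignments of edges to directions that respect the cyclic order. In particular, any two of the three edges can be given the directions east and north, or west and south. This gives $(a)$.

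Now scale by $10$, and translate by multiples of $10$ so that all coordinates are positive. The drawing is an induced subgraph of the grid, and each of its points has a coordinate divisible by $10$.

On every path from a triple to an element of $X$, choose a straight segment between consecutive points of $10\Z^2$. Up to translation by $10\Z^2$ and exchange of the axes, it joins $(0,0)$ and $(10,0)$. Replace its point $(4,0)$ by the three points $(3,1),(4,1),(5,1)$. The subgraph remains induced, and $(3,1)$ has two odd coordinates and an edge to the south. This gives $(b)$. \hfill$\Box$

\begin{thebibliography}{99}
\small

\bibitem{PW} Y. Pochet, R. Weismantel. The sequential knapsack polytope. \emph{SIAM J. Optim.} 8 (1998), 248--264.

\bibitem{VA} W.F.J. Verhaegh, E.H.L. Aarts. A polynomial-time algorithm for knapsack with divisible item sizes. \emph{Inform. Process. Lett.} 62 (1997), 217--221.

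\bibitem{Detti09} P. Detti. A polynomial algorithm for the multiple knapsack problem with divisible item sizes. \emph{Inform. Process. Lett.} 109 (2009), 582--584.

\bibitem{Detti14} P. Detti. On the Sequential Multiknapsack polytope. arXiv:1406.3131, 2014.

\bibitem{CGJ} E.G. Coffman, M.R. Garey, D.S. Johnson. Bin packing with divisible item sizes. \emph{J. Complexity} 3 (1987), 406--428.

\bibitem{dB} N.G. de Bruijn. Filling boxes with bricks. \emph{Amer. Math. Monthly} 76 (1969), 37--40.

\bibitem{YY} H. Yao, R.W. Yeung. Zero-error multichannel source coding. \emph{IEEE Information Theory Workshop}, 2010.

\bibitem{Yin22} H.H.F. Yin, H.W.H. Wong, M. Tahernia, R.W.F. Lai. Multichannel optimal tree-decodable codes are not always optimal prefix codes. arXiv:2205.05122, 2022.

\bibitem{Yin19} H.H.F. Yin, K.H. Ng, Y.T. Shing, R.W.F. Lai, X. Wang. Decision procedure for the existence of two-channel prefix-free codes. arXiv:1904.12112, 2019.

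\bibitem{BBNS} A. Bar-Noy, R. Bhatia, J. Naor, B. Schieber. Minimizing service and operation costs of periodic scheduling. \emph{Math. Oper. Res.} 27 (2002), 518--544.

\bibitem{KS} A. Kawamura, M. Soejima. Simple strategies versus optimal schedules in multi-agent patrolling. \emph{Theoret. Comput. Sci.} 839 (2020), 195--206.

\bibitem{KM} R. Kleinberg, A. Mishra. NP-hardness and a PTAS for the pinwheel problem. Preprint, 2026.

\bibitem{Barnes} F.W. Barnes. Packing the maximum number of $m\times n$ tiles in a large $p\times q$ rectangle. \emph{Discrete Math.} 26 (1979), 93--100.

\bibitem{DF} M.E. Dyer, A.M. Frieze. Planar 3DM is NP-complete. \emph{J. Algorithms} 7 (1986), 174--184.

\bibitem{LL} T.Y. Lam, K.H. Leung. On vanishing sums of roots of unity. \emph{J. Algebra} 224 (2000), 91--109.

\bibitem{Wagon} S. Wagon. Fourteen proofs of a result about tiling a rectangle. \emph{Amer. Math. Monthly} 94 (1987), 601--617.

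\bibitem{LST} J.K. Lenstra, D.B. Shmoys, \'E. Tardos. Approximation algorithms for scheduling unrelated parallel machines. \emph{Math. Program.} 46 (1990), 259--271.

\bibitem{Valiant} L.G. Valiant. Universality considerations in VLSI circuits. \emph{IEEE Trans. Comput.} C-30 (1981), 135--140.

\bibitem{TT} R. Tamassia, I.G. Tollis. Planar grid embedding in linear time. \emph{IEEE Trans. Circuits Syst.} 36 (1989), 1230--1234.

\end{thebibliography}

\end{document}
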